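\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{e}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Euler approximation of piecewise $\alpha$-stable OU processes]
{A short proof of the unbiased approximation theorem for piecewise
$\alpha$-stable Ornstein--Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
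Jin, Pang, Wang and Xu showed that the Euler--Maruyama scheme with decreasing
steps $\eta_n$ approximates the ergodic measure of a piecewise $\alpha$-stable
Ornstein--Uhlenbeck process, $1<\alpha\le2$, at rate $\eta_n^{1/\alpha}$ in
Wasserstein-1 distance, provided that the drift satisfies a stability condition
and the steps do not decrease too quickly. We give a short, self-contained proof
of this theorem as stated in their revised paper, where the constant may depend
on the step sequence. Coupling the scheme with the stationary solution reduces it
to one scalar recursion. No mollification, Stein equation, generator estimate or
moment bound for the scheme is needed. A separate convexity argument improves the
exponent $1/\alpha$ under the same assumptions, and gives the rate $\eta_n$ under
a stronger condition on the steps.
\end{abstract}

\maketitle

\section{Introduction}

Many-server queueing networks in heavy traffic are approximated by the piecewise
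Ornstein--Uhlenbeck (OU) process in $\R^d$,
\begin{equation}\label{e:SDE}
 \mathrm{d}X_t=g(X_t)\dif t+\sigma\dif Z_t,\qquad
 g(x)=\ell-Mx+(\one'x)^+(M-\Gamma)v.
\end{equation}
Here $\ell\in\R^d$, $\sigma\in\R^{d\times d}$, $\one=(1,\dots,1)'$, the vector
$v\ge0$ satisfies $\one'v=1$, and $\Gamma=\diag(\gamma_1,\dots,\gamma_d)\ge0$.
The matrix $M$ is a non-singular M-matrix. Equivalently, its off-diagonal entries
are nonpositive and $M^{-1}\ge0$ \cite[Chapter 6]{BP}. The noise $Z$ is a standard
Brownian motion if $\alpha=2$. If $\alpha\in(1,2)$, it is a symmetric
$\alpha$-stable process, either cylindrical (with i.i.d.\ coordinates) or
rotationally symmetric. We work under the stability condition of
\cite{APS,JPWX}.

\begin{assumption}\label{a:M}
We have $\Gamma v\ne0$, and either
\begin{itemize}
\item[(i)] $Mv\ge\Gamma v$, or
\item[(ii)] $M=\diag(m_1,\dots,m_d)$ with all $m_i>0$.
\end{itemize}
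\end{assumption}

Equation \eqref{e:SDE} then has a unique invariant probability measure $\mu$, its
ergodic measure (Lemma \ref{l:mu}). Given steps $(\eta_n)_{n\ge1}$, put $t_0=0$ and
$t_n=\eta_1+\dots+\eta_n$. The Euler--Maruyama (EM) scheme started at $x$ is
\begin{equation}\label{e:EM}
 Y^x_{t_n}=Y^x_{t_{n-1}}+\eta_n\,g(Y^x_{t_{n-1}})+\sigma(Z_{t_n}-Z_{t_{n-1}}),
 \qquad Y^x_0=x.
\end{equation}

\subsection{Related works}

\emph{Piecewise OU processes.} Dieker and Gao \cite{DG} studied these processes
by means of common quadratic Lyapunov functions. Arapostathis, Pang and Sandri\'c
\cite{APS} treated L\'evy noise, and the matrix $Q$ used below comes from their
work. In \cite[Theorem 1.4]{APS2} they deduce Wasserstein ergodicity from
dissipativity in a quadratic norm. Lemma \ref{l:mu} is a simple instance of that
principle.

\emph{EM schemes with stable noise.} Theorem \ref{t:main} below is the main
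theorem of Jin, Pang, Wang and Xu \cite{JPWX}. They mollify $g$, and compare the
two resulting ergodic measures through a Stein equation and a Jacobi flow
estimate. They then compare the two resulting schemes, derive moment bounds from
the generator of each noise, and apply the semigroup telescoping method of
Pag\`es and Panloup \cite{PP}. Their revised paper keeps this plan. Chen, Jin,
Xiao and Xu \cite{CJXX} use the telescoping method for rotationally symmetric noise
and drifts that are dissipative at infinity in the Euclidean norm. Under suitable
step conditions they obtain the exponent $1/\alpha$ for Lipschitz drifts, and
every exponent below $1$ if the drift also has bounded second derivatives.

\emph{Coupling with the stationary solution.} The idea that we use comes from
Langevin sampling: propagate the error by the contraction of the \emph{scheme},
and evaluate the local error at equilibrium. See Dalalyan \cite{Dal}, Durmus and
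Moulines \cite{DM} and, for weighted quadratic norms, Sanz-Serna and Zygalakis
\cite{SZ}. These works concern Brownian noise and the Wasserstein-2 distance.
Alfonsi, Bally and Kohatsu-Higa \cite{ABK} build an abstract theory of
decreasing-step schemes on one-step inequalities like \eqref{e:rec} below.
Recursions of this kind go back at least to Chung \cite{Chung}.

\subsection{Our contributions and main results}

Set $w=(M-\Gamma)v$ and $B=M-w\one'$, so that $-M$ and $-B$ are the two linear
parts of $g$. Call a symmetric positive definite matrix $Q$ \emph{admissible} if
\[
 \lambda:=\min\{\lambda_{\min}(M'Q+QM),\ \lambda_{\min}(B'Q+QB)\}>0.
\]
Admissible matrices exist by Lemma \ref{l:Q}. Fix any one of them and any
$\beta\in(0,1]$, and define
\begin{equation}\label{e:theta}
 \theta=\frac{\lambda}{2\lambda_{\max}(Q)},\qquad
 \omega_n=\frac{\eta_{n-1}^\beta-\eta_n^\beta}{\eta_n^{1+\beta}},\qquad
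 \omega=\limsup_{n\to\infty}\omega_n .
\end{equation}

\begin{assumption}\label{a:eta}
The steps satisfy:
\begin{itemize}
\item[(i)] $1\ge\eta_1\ge\eta_2\ge\dots>0$ and $\eta_n\to0$;
\item[(ii)] $\omega<\alpha\beta\theta$.
\end{itemize}
\end{assumption}

\begin{theorem}[{\cite[Theorem 1.3]{JPWX}}]\label{t:main}
Let $\alpha\in(1,2]$ and let Assumptions \ref{a:M} and \ref{a:eta} hold. There is
a constant $C$, independent of $n$ and $x$, such that
\[
 \W\big(\mu,\Law(Y^x_{t_n})\big)\le C(1+|x|)\,\eta_n^{1/\alpha},
 \qquad n\ge1,\ x\in\R^d.
\]
\end{theorem}

This is the statement in the revised version of \cite{JPWX}, except that we do not
need $\sum\eta_n^2<\infty$ or the invertibility of $\sigma$. An earlier version had
$\lambda_{\max}(Q)^2$ in the denominator of $\theta$, and described $C$ as
independent of the steps. Section \ref{s:OU} shows that both points had to be
corrected. The limit theorems for empirical measures in that earlier version are
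separate results, which we do not consider.

Our main contribution is the proof in Section \ref{s:proof}. Every increment
$g(x)-g(y)$ equals $-A(x-y)$ for a convex combination $A$ of $M$ and $B$. Hence a
small Euler step contracts the norm defined by $Q$, and the kink of $g$ does not
have to be smoothed. A contraction of this kind appears in the proof of
\cite[Lemma 3.3]{JPWX}, where it compares the scheme with its mollified version.
We compare the scheme directly with the stationary solution instead. This removes
the mollified process, the Jacobi flow, the Stein equation, the generators, the
moment bounds for the scheme and the telescoping sum. The three noises are treated
together, since we only use that $Z$ is a L\'evy process with
$\E|Z_s|=s^{1/\alpha}\E|Z_1|<\infty$. No result of \cite{JPWX} or \cite{APS} is
assumed: the existence of $Q$ and of $\mu$ is proved here as well.

The same coupling, with one more observation, gives a better rate.

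\begin{theorem}\label{t:better}
Let $\alpha\in(1,2]$ and let Assumptions \ref{a:M} and \ref{a:eta}(i) hold. If
$r\in(0,1]$ and $r\omega<\beta\theta$, there is a constant $C$, independent of $n$
and $x$, such that
\[
 \W\big(\mu,\Law(Y^x_{t_n})\big)\le C(1+|x|)\,\eta_n^{r},
 \qquad n\ge1,\ x\in\R^d.
\]
\end{theorem}

Assumption \ref{a:eta}(ii) always allows some $r>1/\alpha$, and $r=1$ is allowed
if $\omega<\beta\theta$. Theorem \ref{t:better} is proved in Section
\ref{s:better} and plays no part in the proof of Theorem \ref{t:main}.

\subsection{Notations}

A prime denotes transposition, $a^+=\max\{a,0\}$, and inequalities between vectors
or matrices are entrywise. We write $|x|$ for the Euclidean norm, and
\[
 \langle x,y\rangle_Q=x'Qy,\qquad \|x\|=\langle x,x\rangle_Q^{1/2},
\]
so that $\lambda_{\min}(Q)|x|^2\le\|x\|^2\le\lambda_{\max}(Q)|x|^2$. The law of $X$
is $\Law(X)$, and $\nu(f)=\int f\dif\nu$. The distance $\W(\nu_1,\nu_2)$ is the
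infimum of $\E|X-Y|$ over all pairs with $\Law(X)=\nu_1$ and $\Law(Y)=\nu_2$.

\section{Key ingredients for the proofs of the main results}\label{s:key}

Assumption \ref{a:M} is in force from now on. The following three lemmas are proved
in Appendix \ref{s:app}. The first and the third supply the objects that appear in
the statement of Theorem \ref{t:main}.

\begin{lemma}\label{l:Q}
There is an admissible matrix, and it can be chosen diagonal.
\end{lemma}

\begin{lemma}\label{l:g}
Let $Q$ be any admissible matrix, and let $L$ be the larger of the operator norms
of $M$ and $B$ with respect to $\|\cdot\|$. For $x,y\in\R^d$,
\begin{equation}\label{e:diss}
 \|g(x)-g(y)\|\le L\|x-y\|,\qquad
 \langle x-y,g(x)-g(y)\rangle_Q\le-\theta\|x-y\|^2 .
\end{equation}
Consequently, for $h\ge0$,
\begin{equation}\label{e:step}
 \|x-y+h(g(x)-g(y))\|\le\kappa(h)\|x-y\|,\qquad
 \kappa(h):=\rme^{-\theta h+L^2h^2/2}.
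\end{equation}
\end{lemma}

\begin{lemma}\label{l:mu}
Equation \eqref{e:SDE} has a unique invariant probability measure $\mu$, and $\mu$
has a finite first moment. In particular $\bar g:=\mu(\|g\|)<\infty$.
\end{lemma}

\section{Proof of Theorem \ref{t:main}}\label{s:proof}

\subsection{The strategy of the proof}

We drive the scheme and the stationary solution by the same noise. Each step
multiplies their mean distance by at most $\kappa(\eta_n)$ and adds
$O(\eta_n^{1+1/\alpha})$. The next lemma says that the contraction survives when
the distance is measured in units of $\eta_n^{1/\alpha}$.

\begin{lemma}\label{l:eta}
Let Assumption \ref{a:eta}(i) hold, and let $r>0$ satisfy $r\omega<\beta\theta$.
There are $c>0$ and $N\ge1$ such that
\[
 0<\kappa(\eta_n)\,(\eta_{n-1}/\eta_n)^r\le1-c\eta_n,\qquad n>N.
\]
\end{lemma}

\begin{proof}
Put $c=(\theta-r\omega/\beta)/3$. Since
$(\eta_{n-1}/\eta_n)^\beta=1+\omega_n\eta_n\le\rme^{\omega_n\eta_n}$, for all large
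$n$ we have
\[
 \kappa(\eta_n)(\eta_{n-1}/\eta_n)^r
 \le\rme^{-(\theta-L^2\eta_n/2-r\omega_n/\beta)\eta_n}
 \le\rme^{-2c\eta_n}\le1-c\eta_n. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

Let $X$ solve \eqref{e:SDE} with $X_0$ of law $\mu$ and independent of $Z$. Put
$D_n=X_{t_n}-Y^x_{t_n}$ and $a_n=\E\|D_n\|$. Every $X_t$ has law $\mu$, so
\begin{equation}\label{e:W}
 \W\big(\mu,\Law(Y^x_{t_n})\big)\le\lambda_{\min}(Q)^{-1/2}a_n .
\end{equation}
When \eqref{e:EM} is subtracted from \eqref{e:SDE}, the noise cancels:
\begin{equation}\label{e:D}
 D_n=\underbrace{D_{n-1}+\eta_n\big[g(X_{t_{n-1}})-g(Y^x_{t_{n-1}})\big]}_{=:F_n}
 +\int_0^{\eta_n}\big[g(X_{t_{n-1}+s})-g(X_{t_{n-1}})\big]\dif s .
\end{equation}
By \eqref{e:step}, $\|F_n\|\le\kappa(\eta_n)\|D_{n-1}\|$. By stationarity and the
scaling of $Z$, for $s\le1$,
\[
 \E\|g(X_{t+s})-g(X_t)\|
 \le L\,\E\Big\|\int_t^{t+s}g(X_u)\dif u+\sigma(Z_{t+s}-Z_t)\Big\|
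 \le Ks^{1/\alpha},
\]
where $K=L(\bar g+\E\|\sigma Z_1\|)$. Therefore
\begin{equation}\label{e:rec}
 a_n\le\kappa(\eta_n)\,a_{n-1}+K\eta_n^{1+1/\alpha},\qquad n\ge1 .
\end{equation}

Let $b_n=a_n/\eta_n^{1/\alpha}$, and take $c$ and $N$ from Lemma \ref{l:eta} with
$r=1/\alpha$. For $n>N$, dividing \eqref{e:rec} by $\eta_n^{1/\alpha}$ gives
\[
 b_n\le(1-c\eta_n)\,b_{n-1}+c\eta_n\,\frac Kc\le\max\Big\{b_{n-1},\frac Kc\Big\}.
\]
For the first $N$ steps we use \eqref{e:rec} with
$\kappa(\eta_n)\le\rme^{L^2/2}$ and $a_0\le\|x\|+\mu(\|\cdot\|)$:
\begin{equation}\label{e:first}
 a_n\le A(x):=\rme^{L^2N/2}\big(\|x\|+\mu(\|\cdot\|)+NK\big),\qquad n\le N.
\end{equation}
Hence $b_n\le\max\{\eta_N^{-1/\alpha}A(x),\,K/c\}\le C(1+|x|)$ for every $n\ge1$.
Together with \eqref{e:W}, this proves the theorem. \qed

\section{Proof of Theorem \ref{t:better}}\label{s:better}

We keep the notation of Section \ref{s:proof}. The integrand in \eqref{e:D} is of
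order $s^{1/\alpha}$, but its conditional mean is only of order $s$. Separating
the mean of a local error from its fluctuation is classical \cite{MT}. Pedrotti
and Whalley \cite{PW} use cancellation at stationarity to obtain a first-order
bias for the Langevin algorithm. Here the bound on the mean comes from the
convexity of $a\mapsto a^+$. Since $Z$ may have infinite variance, we measure
errors by
\[
 \Phi(z)=\sqrt{1+\|z\|^2}-1 .
\]
This is a convex, increasing, $1$-Lipschitz function of $\|z\|$, and
$\|z\|-1\le\Phi(z)\le\|z\|$. Moreover,
\begin{equation}\label{e:Taylor}
 \Phi(y+z)\le\Phi(y)+\frac{\langle y,z\rangle_Q}{\sqrt{1+\|y\|^2}}
 +2\min\{\|z\|^2,\|z\|\}.
\end{equation}
The quadratic bound follows from the concavity of the square root, and the linear
bound from the Lipschitz property. Let $\F_t$ be generated by $X_0$ and
$(Z_u)_{u\le t}$.

\begin{lemma}\label{l:Phi}
There is a constant $K_1$ such that, for all $t,s\ge0$, all $\varepsilon\in[0,1]$
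and every integrable $\F_t$-measurable random vector $U$,
\[
 \E\,\Phi\big(U+\varepsilon[g(X_{t+s})-g(X_t)]\big)\le\E\,\Phi(U)+K_1s .
\]
\end{lemma}

\begin{proof}
Put $\Delta=g(X_{t+s})-g(X_t)$, $\xi=\sigma(Z_{t+s}-Z_t)$ and
$G=g(X_t+\xi)-g(X_t)$. Since $X_{t+s}-X_t-\xi=\int_t^{t+s}g(X_u)\dif u$, we have
$\E\|\Delta-G\|\le L\bar gs$. Stationarity gives $\E\Delta=0$, so
$\|\E G\|\le L\bar gs$.

The vector $\xi$ is centred and independent of $\F_t$. By the form of $g$ and
Jensen's inequality,
\[
 \E[G\mid\F_t]=\zeta w,\qquad
 \zeta=\E\big[(\one'X_t+\one'\xi)^+\mid\F_t\big]-(\one'X_t)^+\ge0 .
\]
As $\zeta$ has a fixed sign, $\E\big\|\E[G\mid\F_t]\big\|=\|\E G\|\le L\bar gs$.
Replace $\Delta$ by $G$ using the Lipschitz property of $\Phi$, apply
\eqref{e:Taylor} with $y=U$ and $z=\varepsilon G$, and condition on $\F_t$ in the
linear term. This gives
\[
 \E\,\Phi(U+\varepsilon\Delta)\le\E\,\Phi(U)+2L\bar gs
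 +2\,\E\min\{\|G\|^2,\|G\|\}.
\]
Since $\|G\|\le L\|\xi\|$, it remains to check that
$\E\min\{|Z_s|^2,|Z_s|\}\le Cs$. For $\alpha=2$ this follows from the second moment.
For $\alpha\in(1,2)$, the tail bound $\PP(|Z_1|>u)\le Cu^{-\alpha}$ holds by
\cite[Property 1.2.15]{ST}, applied to each coordinate. By scaling,
$\PP(|Z_s|>u)\le Csu^{-\alpha}$, and so
\[
 \E\min\{|Z_s|^2,|Z_s|\}
 \le Cs\Big(\int_0^12u^{1-\alpha}\dif u+\int_1^\infty u^{-\alpha}\dif u\Big).
\]
Both integrals are finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:better}]
Let $u_n=\E\,\Phi(D_n/\eta_n^r)$, and take $c$ and $N$ from Lemma \ref{l:eta}. By
\eqref{e:D}, $D_n/\eta_n^r$ is the average over $s\in[0,\eta_n]$ of
\[
 F_n/\eta_n^r+\eta_n^{1-r}\big[g(X_{t_{n-1}+s})-g(X_{t_{n-1}})\big].
\]
The vector $F_n$ is integrable and $\F_{t_{n-1}}$-measurable. Thus the convexity of
$\Phi$ and Lemma \ref{l:Phi} yield $u_n\le\E\,\Phi(F_n/\eta_n^r)+K_1\eta_n$. For
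$n>N$, \eqref{e:step} and Lemma \ref{l:eta} give
$\|F_n/\eta_n^r\|\le(1-c\eta_n)\|D_{n-1}/\eta_{n-1}^r\|$. Because $\Phi$ is convex
and increasing in the norm, with $\Phi(0)=0$, we get
\[
 u_n\le(1-c\eta_n)u_{n-1}+K_1\eta_n\le\max\{u_{n-1},K_1/c\},\qquad n>N.
\]
The bound \eqref{e:first} holds for any $N$ and does not use Assumption
\ref{a:eta}(ii). It gives $u_n\le\eta_N^{-r}A(x)$ for $1\le n\le N$. Therefore
$a_n/\eta_n^r\le1+u_n\le C(1+|x|)$ for all $n\ge1$, and \eqref{e:W} finishes the
proof.
\end{proof}

\section{Lower bounds for the classical Ornstein--Uhlenbeck process}\label{s:OU}

Take $d=1$, $\ell=0$, $M=\Gamma=v=\sigma=1$ and $\beta=1$, so that $g(x)=-x$. Every
number $Q>0$ is admissible, with $\lambda=2Q$ and $\theta=1$. The measure $\mu$ is
centred, so comparing means gives
\begin{equation}\label{e:lower}
 \W\big(\mu,\Law(Y^1_{t_n})\big)\ge\E Y^1_{t_n}=\prod_{k=1}^n(1-\eta_k).
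\end{equation}

\emph{The value of $\theta$.} Let $\eta_n=\rho/n$ with $0<\rho<1$. Then
$\omega=1/\rho$, and the product in \eqref{e:lower} has exact order $\eta_n^\rho$.
In this example the rate $\eta_n^r$ therefore fails whenever
$r\omega>\beta\theta$. Suppose that $\theta$ were replaced by
$\theta_0=\lambda/(2\lambda_{\max}(Q)^2)$, as in the earlier version of
\cite{JPWX}. Here $\theta_0=1/Q$, so for $\rho<1/\alpha$ and $Q<\alpha\rho$ the
condition $\omega<\alpha\beta\theta_0$ would hold while the rate
$\eta_n^{1/\alpha}$ fails. In any dimension, normalizing $Q$ so that
$\lambda_{\max}(Q)\ge1$ gives $\theta_0\le\theta$, and Theorem \ref{t:main} then
covers the earlier condition.

\emph{Dependence of $C$ on the steps.} For each $j\ge1$, the sequence
$\eta_n=(n+j)^{-3/4}$ has $\omega=0$, $\sum\eta_n=\infty$ and
$\sum\eta_n^2<\infty$. At $n=1$ the lower bound \eqref{e:lower} tends to $1$ as
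$j\to\infty$, while $\eta_1\to0$. Hence no single constant in Theorem \ref{t:main}
serves all step sequences and all $n$. The obstruction concerns only finitely many
$n$ for each sequence. Indeed, by Theorem \ref{t:better} with some $r>1/\alpha$,
the bound of Theorem \ref{t:main} holds with $C=1$ for all $x$ and all $n\ge n_0$,
where $n_0$ depends on the model and the steps.

\appendix

\section{Proofs of the lemmas in Section \ref{s:key}}\label{s:app}

\subsection{Proof of Lemma \ref{l:Q}}

\textbf{Case (i).} We use the classical diagonal scaling of an M-matrix
\cite[Chapter 6]{BP}. Here $w\ge0$, and
$\delta:=1-\one'M^{-1}w=\one'M^{-1}\Gamma v$ is positive because $M^{-1}\Gamma v$
is nonnegative and nonzero. Thus $B$ is invertible, with
\[
 B^{-1}=M^{-1}+\delta^{-1}M^{-1}w\,\one'M^{-1}\ge0 .
\]
So $p=B^{-1}\one$ and $q=(B^{-1})'\one$ have positive entries. Set
$Q=\diag(q_i/p_i)$. Let $A\in\{M,B\}$ and $S=A'Q+QA$. The off-diagonal entries of
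$A$, and hence those of $S$, are nonpositive. Since $A\ge B$, we also have
$Sp=A'q+QAp\ge\one+Q\one$. Therefore, for $z\ne0$,
\[
 z'Sz=\sum_i\frac{(Sp)_i}{p_i}z_i^2
 -\sum_{i<j}S_{ij}p_ip_j\Big(\frac{z_i}{p_i}-\frac{z_j}{p_j}\Big)^2>0 .
\]

\textbf{Case (ii).} Let $k_i=m_i/(m_i+\gamma_i)$ and
$\delta=1-\sum_ik_iv_i=\sum_i\gamma_iv_i/(m_i+\gamma_i)>0$. Take $Q$ diagonal, with
$Q_{ii}=k_i/(m_iv_i)$ if $v_i>0$ and $Q_{ii}=d/(\delta m_i)$ if $v_i=0$. Then $QM$
is diagonal with positive diagonal entries. For $z\in\R^d$ put $y=\one'z$. If
$v_i>0$, then
\[
 Q_{ii}z_i(Bz)_i=\frac{k_i}{v_i}z_i^2-(2k_i-1)z_iy
 =\frac{k_i}{v_i}(z_i-v_iy)^2-k_iv_iy^2+z_iy .
\]
Summing over $i$, and then using
$yz_i\le\frac{\delta}{2d}y^2+\frac{d}{2\delta}z_i^2$, we obtain
\begin{align*}
 z'QBz&=\sum_{v_i>0}\frac{k_i}{v_i}(z_i-v_iy)^2+\delta y^2
        +\sum_{v_i=0}\Big(\frac d\delta z_i^2-yz_i\Big)\\
 &\ge\sum_{v_i>0}\frac{k_i}{v_i}(z_i-v_iy)^2+\frac\delta2y^2
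        +\frac d{2\delta}\sum_{v_i=0}z_i^2 .
\end{align*}
The last expression vanishes only for $z=0$. \qed

\subsection{Proof of Lemma \ref{l:g}}

Put $z=x-y$. The function $a\mapsto a^+$ is nondecreasing and $1$-Lipschitz, so
$(\one'x)^+-(\one'y)^+=\tau\,\one'z$ for some $\tau\in[0,1]$. Hence
\[
 g(x)-g(y)=-(1-\tau)Mz-\tau Bz .
\]
For $A\in\{M,B\}$ we have $\|Az\|\le L\|z\|$ and
$z'QAz\ge\frac\lambda2|z|^2\ge\theta\|z\|^2$, which proves \eqref{e:diss}.
Expanding the square now gives
\[
 \|z+h(g(x)-g(y))\|^2\le(1-2\theta h+L^2h^2)\|z\|^2\le\kappa(h)^2\|z\|^2,
\]
which is \eqref{e:step}. \qed

\subsection{Proof of Lemma \ref{l:mu}}

Since $g$ is Lipschitz, \eqref{e:SDE} has a unique pathwise solution $X^x$ from
each $x$, and these solutions define a Markov semigroup $(P_t)$. Gronwall's
inequality gives $\|X^0_t\|\le f_t+L\int_0^t\rme^{L(t-s)}f_s\dif s$ with
$f_t=t\|\ell\|+\|\sigma Z_t\|$, so $\E\|X_t^0\|<\infty$. The difference $X^x-X^y$
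is absolutely continuous with derivative $g(X^x)-g(X^y)$, and \eqref{e:diss} yields
\begin{equation}\label{e:flow}
 \|X^x_t-X^y_t\|\le\rme^{-\theta t}\|x-y\| .
\end{equation}
The probability measures with finite first moment form a complete metric space
under the Wasserstein-1 distance associated with $\|\cdot\|$
\cite[Theorem 6.18]{Vil}. By the above, $\nu\mapsto\nu P_t$ maps this space into
itself with Lipschitz constant at most $\rme^{-\theta t}$. Let $\mu$ be its unique
fixed point for $t=1$. Each $\mu P_t$ is also fixed by $P_1$, so $\mu P_t=\mu$.

Finally, \eqref{e:flow} shows that $P_t\varphi\to\mu(\varphi)$ pointwise for every
bounded Lipschitz function $\varphi$. Any invariant probability measure $\nu$
therefore satisfies $\nu(\varphi)=\nu(P_t\varphi)\to\mu(\varphi)$, so $\nu=\mu$.
\qed

\end{document}
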